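\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\Q{{\mathbb Q}}
\newcommand\F{{\mathbb F}}
\newcommand\K{{\mathbb K}}
\renewcommand\P{{\mathbf P}}
\newcommand\E{{\mathbf E}}
\newcommand\Var{\operatorname{Var}}
\newcommand\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Erd\H{o}s--Moser problem for large random permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ be two lists of distinct complex numbers, and let $\tau$ be a uniform random permutation. We prove that for all sufficiently large $n$, the largest atom of $\sum_i a_ib_{\tau(i)}$ is maximized precisely when both lists form arithmetic progressions. The maximum is $(12/\sqrt{2\pi}+o(1))n^{-5/2}$. For lists of distinct elements of $\F_p$, with $p$ any prime, we show that the maximum discrepancy of the sum from the uniform measure is $O(n^{-5/2})$. We also give bounds for lists with repeated entries, and two inverse theorems.
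\end{abstract}

\maketitle

\section{Introduction}

Let $a_1,\dots,a_n$ be real numbers and let $x_1,\dots,x_n$ be independent and uniform on $\{0,1\}$. The problem of Littlewood and Offord \cite{LO} is to bound the largest atom of $\sum_i a_ix_i$. For nonzero $a_i$, Erd\H{o}s \cite{E} found the exact maximum, which has order $n^{-1/2}$. The case of distinct $a_i$ was settled in three stages. Erd\H{o}s and Moser (see \cite{EM}) obtained $n^{-3/2}$ up to logarithms, S\'ark\"ozy and Szemer\'edi \cite{SS} removed the logarithms, and Stanley \cite{St} used the hard Lefschetz theorem to show that a centered arithmetic progression is extremal. Nguyen \cite{Ng} later derived an asymptotic and stable form of Stanley's theorem from the inverse theory of \cite{NV}.

Koenig, Nguyen and Pan \cite{KNP} took that inverse theory in two directions. One concerns finite Abelian groups, where the quantity to bound is the discrepancy from the uniform measure. The other concerns walks with constraints, where the number of ones among the $x_i$ is prescribed. In the latter model $(x_1,\dots,x_n)$ is a random rearrangement of a fixed $0$--$1$ vector. We study random rearrangements of an arbitrary vector, in characteristic zero and modulo a prime.

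Throughout, $\K$ is a field of characteristic zero or a prime field $\F_p$, and $\tau$ is a uniform random permutation of $[n]$. For $a,b\in\K^n$ put
$$S(a,b):=\sum_{i=1}^n a_ib_{\tau(i)},\qquad \rho(a,b):=\max_{x\in\K}\P\big(S(a,b)=x\big).$$
We call a vector \emph{simple} if its entries are distinct. We call $a$ and $a'$ \emph{equivalent} if $a_i=\lambda a_i'+\mu$ for all $i$, where $\lambda\neq0$. The quantity $\rho(a,b)$ is symmetric in $a$ and $b$. It does not change when either vector is reordered or replaced by an equivalent one. For real vectors with averages $\bar a,\bar b$ we have the classical formulas
\begin{equation}\label{eq:var}
\E S(a,b)=n\bar a\bar b,\qquad \Var S(a,b)=\frac1{n-1}\sum_i(a_i-\bar a)^2\sum_k(b_k-\bar b)^2 .
\end{equation}

Anti-concentration of these sums was studied by S\"oze \cite{So} and by Berger, Berkowitz, Devlin and Vu \cite{BBDV} in connection with random polynomials. For real vectors with $a$ simple and $b$ nonconstant, Pawlowski \cite{Pa} found the sharp bound, of order $1/n$. The analogue of the Erd\H{o}s--Moser problem is the case where both vectors are simple. There the best bound known to us is $n^{-5/2+o(1)}$, proved for real vectors by Hunter, Pohoata and Zhu \cite{HPZ} and by Do, Nguyen, Phan, Tran and Vu \cite{DNPTV}. This corresponds to the first of the three stages above. We carry out the second, and the third for large $n$.

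{\bf Notations.} Both $X\ll Y$ and $X=O(Y)$ mean $|X|\le CY$, and subscripts list the parameters on which $C$ depends. We write $X\asymp Y$ if $X\ll Y\ll X$. For real $x$, let $\|x\|$ be the distance from $x$ to $\Z$ and let $e(x)=\exp(2\pi\sqrt{-1}x)$. For $x\in\F_p$ we put $\|x\|=\|x/p\|$ and $e_p(x)=e(x/p)$. The Euclidean norm of a real vector is $|a|$, and $kX$ is the $k$-fold sumset of $X$. Subscripts of $\E$ denote independent uniform choices.

\subsection{The extremal problem}
Let $\rho_n$ be the largest atom of the integer-valued random variable $\sum_i i\,\tau(i)$.

\begin{theorem}[Erd\H{o}s--Moser problem for permutations, main result I]\label{thm:exact}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and let $\K$ have characteristic zero or be $\F_p$ with $p\ge n^4$. Then all simple $a,b\in\K^n$ satisfy
$$\rho(a,b)\le\rho_n=\Big(\frac{12}{\sqrt{2\pi}}+o(1)\Big)n^{-5/2}.$$
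Moreover, $\rho(a,b)=\rho_n$ if and only if $\{a_1,\dots,a_n\}$ and $\{b_1,\dots,b_n\}$ are both arithmetic progressions.
\end{theorem}

Some lower bound on $n$ is needed: if $a$ and $b$ list the cube roots of unity then $\rho(a,b)=1/2$, while $\rho_3=1/3$. We do not compute $n_0$.

The antichain method of Erd\H{o}s and Stanley does not give even the right exponent here. For increasing real vectors, the solutions of $S(a,b)=x$ form an antichain in the Bruhat order. But that order has antichains of density $\gg n^{-3/2}$.

\subsection{Discrepancy in prime fields}
For $a,b\in\F_p^n$ we follow \cite{KNP} and consider
$$\Delta(a,b):=\max_{x\in\F_p}\Big|\P\big(S(a,b)=x\big)-\frac1p\Big|.$$
In characteristic zero we set $\Delta:=\rho$. Suppose that the distinct entries of $a$ have multiplicities $\mu_0\ge\mu_1\ge\dots\ge\mu_D\ge1$. We define
$$D(a):=D,\qquad M(a):=\sum_{i=1}^D i^2\mu_i .$$

\begin{theorem}[Discrepancy bound, main result II]\label{thm:disc}
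Let $\K$ have characteristic zero or be $\F_p$ for any prime $p$, and let $a,b\in\K^n$ be nonconstant.
\begin{enumerate}[(i)]
\item With $\kappa:=\sqrt{M(a)M(b)/n}$ and an absolute constant $c>0$,
$$\Delta(a,b)\ll\frac1\kappa+\exp\Big(-\frac{c\kappa^2}{D(a)^2D(b)^2}\Big).$$
\item If $a$ is simple, then
$$\Delta(a,b)\ll\frac1{n\sqrt{M(b)}}.$$
In particular, $\Delta(a,b)\ll n^{-5/2}$ if both vectors are simple.
\end{enumerate}
\end{theorem}

Measuring $b$ by such a statistic of its multiplicities comes from \cite{HPZ}, which treats real vectors with $a$ simple and loses a factor $n^{o(1)}$.

In characteristic zero, (ii) is optimal for every pattern of multiplicities. Indeed, give the value $i$ multiplicity $\mu_i$ in each vector. Then \eqref{eq:var} and Chebyshev's inequality yield $\rho\gg1/(1+\kappa)$. The second term in (i) cannot be omitted. For $a=b=(1,\dots,k,0,\dots,0)$ with $k\le n/3$, the sum vanishes with probability $\exp(-O(k^2/n))$, and $\kappa^2/D(a)^2D(b)^2\asymp k^2/n$.

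Two special cases relate to the questions of \cite{KNP} on mixing and on constrained walks.

\begin{corollary}\label{cor:mix}
Let $p$ be a prime and let $a\in\F_p^n$ be simple.
\begin{enumerate}[(i)]
\item There is an absolute constant $C$ such that $\Delta(a,b)\le\delta/p$ whenever $b$ is simple, $\delta>0$ and $n\ge C(p/\delta)^{2/5}$. The exponent $2/5$ is best possible.
\item For $1\le m\le n/2$, the sum $\Sigma$ of a uniform random set of $m$ entries of $a$ satisfies
$$\max_x\Big|\P(\Sigma=x)-\frac1p\Big|\ll\frac1{n\sqrt m}.$$
\end{enumerate}
\end{corollary}

The real analogue of (ii), for $m\ge n^\eps$, appears in \cite{KNP}. In their work on Graham's rearrangement conjecture, Pham and Sauermann \cite{PS} proved the corresponding upper bound on $\P(\Sigma=x)$ for $C\log n\le m\le10^{-3}n/\log n$. Outside that range their bound loses a factor $\sqrt{\log n}$. See \cite{NTV} for related work in general finite Abelian groups.

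\subsection{Inverse results}
Inverse Littlewood--Offord theorems usually allow a set of exceptional entries. At the critical scale $n^{-5/2}$ we need none.

\begin{theorem}[Inverse result at the critical scale, main result III]\label{thm:critical}
Let $\eps>0$ and let $n$ be sufficiently large in terms of $\eps$. Let $\K$ have characteristic zero or be $\F_p$ with $p\ge n^4$. If $a,b\in\K^n$ are simple and
$$\rho(a,b)\ge\eps n^{-5/2},$$
then $a,b$ are equivalent to the images in $\K^n$ of integer vectors $a',b'$ with $|a'|^2+|b'|^2=O_\eps(n^3)$.
\end{theorem}

Conversely, every such pair has $\rho\gg_\eps n^{-5/2}$ by \eqref{eq:var}. At lower polynomial scales the relevant structures are generalized arithmetic progressions (GAPs). A GAP of rank $r$ is a set $\{g_0+m_1g_1+\dots+m_rg_r\}$ in which each $m_i$ runs over an interval of integers. It is proper if all these sums are distinct. The inverse theorem of \cite{DNPTV} places most of the products $(a_i-a_j)(b_k-b_l)$ in a small GAP. The next result describes $a$ itself, and gains a factor $n$ over the bound of \cite{NV} for independent coefficients.

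\begin{theorem}[Inverse result at polynomial scales]\label{thm:poly}
Fix $C>0$ and $0<\eps<1$, and let $n$ be sufficiently large. Let $\K$ have characteristic zero, and let $a,b\in\K^n$ with $b$ simple and $\rho:=\rho(a,b)\ge n^{-C}$. For every $n^\eps\le n'\le n$, all but at most $n'$ entries of $a$ lie in a proper GAP $P$ of rank $r=O_{C,\eps}(1)$ with
$$|P|\le\max\Big\{1,\ O_{C,\eps}\Big(\frac{\rho^{-1}}{n\,(n')^{r/2}}\Big)\Big\}.$$
\end{theorem}

\begin{corollary}\label{cor:rank}
Fix an integer $r\ge1$ and $0<\eps<1$. Let $\K$ have characteristic zero and let $a,b\in\K^n$ be simple. Suppose that every affine $\Q$-subspace of $\K$ of dimension less than $r$ contains fewer than $(1-\eps)n$ entries of $a$. Then
$$\rho(a,b)=O_{r,\eps}(n^{-2-r/2}).$$
For $\K=\R$ the exponent is optimal for every $r$.
\end{corollary}

\begin{remark}
We use the level sets and dual sets of Hal\'asz \cite{Ha}, arranged as in \cite{NV,KNP}. The plan of deducing an extremal result from an inverse theorem is that of \cite{Ng}. Two further steps are needed. The first is Lemma \ref{lem:tri}, a trilinear inequality in $\F_p$ with no logarithmic loss, which we deduce from a theorem on directions. The second is Claim \ref{cl:flow}, which compares $a,b$ directly with a pair of progressions. A local limit theorem alone is too coarse for this, because moving an endpoint of $[n]$ outward by one changes the variance only by a factor $1+O(n^{-2})$.
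\end{remark}

\section{Supporting lemmas}

We use the following six published results.

\begin{theorem}[Carlen, Lieb and Loss \cite{CLL}]\label{thm:CLL}
For $f_1,\dots,f_m:[m]\to[0,\infty)$ and a uniform permutation $\tau$ of $[m]$, we have $\E\prod_s f_s(\tau(s))\le\prod_s(\E_kf_s(k)^2)^{1/2}$.
\end{theorem}

\begin{theorem}[Sz\H{o}nyi \cite{Sz}]\label{thm:dir}
A set of $m\le p$ points of $\F_p^2$ that is not contained in a line determines at least $(m+3)/2$ directions.
\end{theorem}

\begin{theorem}[Freiman; see {\cite[Chapter 2]{Na}}]\label{thm:Fr}
If $X\subset\F_p$ satisfies $|X|<p/35$ and $|2X|\le2.4|X|-3$, then $X$ lies in an arithmetic progression with $|2X|-|X|+1$ terms.
\end{theorem}

\begin{theorem}[Long range inverse theorem \cite{NV}]\label{thm:long}
Let $X\ni0$ be a finite subset of a torsion-free Abelian group, with $|kX|\le k^\gamma|X|$ for some $k\ge2$. Then $X$ lies in a proper GAP of rank $r=O_\gamma(1)$ and size $O_\gamma(k^{-r}|kX|)$.
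\end{theorem}

\begin{theorem}[Vu, Wood and Wood \cite{VWW}]\label{thm:map}
Let $R$ be a finitely generated subring of a field of characteristic zero, and let $L\subset R\setminus\{0\}$ be finite. For infinitely many primes $p$ there is a ring homomorphism $R\to\F_p$ that sends no element of $L$ to zero.
\end{theorem}

\begin{theorem}[Hoeffding \cite{Ho}]\label{thm:clt}
If a sequence of nonconstant vectors $a,b\in\R^n$ satisfies
$$n\max_i(a_i-\bar a)^2\max_k(b_k-\bar b)^2=o\Big(\sum_i(a_i-\bar a)^2\sum_k(b_k-\bar b)^2\Big),$$
then $S(a,b)$, standardized by its mean and variance, is asymptotically normal.
\end{theorem}

Bounds of the following type for characteristic functions are due to Roos \cite{Ro}. We include a proof of the version we need.

\begin{lemma}\label{lem:cf}
For $n\ge2$ and any $n\times n$ array $(\theta_{ik})$ with entries in $\R/\Z$,
$$\Big|\E\, e\Big(\sum_i\theta_{i\tau(i)}\Big)\Big|\le\exp\Big(-\frac n6\,\E_{i,j,k,l}\|\theta_{ik}-\theta_{il}-\theta_{jk}+\theta_{jl}\|^2\Big).$$
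\end{lemma}

\begin{proof}
Let $\psi$ be the average on the right. Put $z_{ij}(k)=e(\theta_{ik}-\theta_{jk})$ and $v_{ij}=\E_{k,l}|z_{ij}(k)-z_{ij}(l)|^2$. Since $|e(x)-1|\ge4\|x\|$, we have $\E_{i,j}v_{ij}\ge16\psi$. By averaging, there are $h=\lfloor n/2\rfloor$ disjoint pairs $(i_s,j_s)$ with $\sum_sv_s\ge16h\psi$, where $v_s=v_{i_sj_s}$. Write $z_s=z_{i_sj_s}$.

Composing $\tau$ with any of the transpositions $(i_s\,j_s)$ preserves its law. Averaging over all products of these transpositions, we bound the left side by
$$\E\prod_sf_s(\tau(i_s),\tau(j_s)),\qquad f_s(k,l):=\tfrac12|z_s(k)+z_s(l)|.$$
Condition on the set $R=\{\tau(i_1),\dots,\tau(i_h)\}$. Then $\tau$ consists of two independent uniform bijections, one onto $R$ and one onto its complement. Apply Theorem \ref{thm:CLL} to the second, using the constant function $1$ for a leftover index, and then to the first. The conditional expectation is at most
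$$\prod_s\big(\E_{k\in R,\,l\notin R}f_s(k,l)^2\big)^{1/2}=\prod_s(1-u_s/4)^{1/2},\qquad u_s:=\E_{k\in R,\,l\notin R}|z_s(k)-z_s(l)|^2.$$
Two indices on the same side of the partition can be compared through a random index on the other side. This gives $v_s\le4u_s$. The product is therefore at most $\exp(-\sum_sv_s/32)\le\exp(-h\psi/2)$, and $h\ge n/3$.
\end{proof}

A \emph{seminorm} on $\F_p$ is an even, subadditive function $N\ge0$ with $N(0)=0$. We write $B_N(s)=\{x:N(x)\le s\}$. Each nonempty $\Gamma\subset\F_p\setminus\{0\}$ defines the seminorm
$$\|x\|_\Gamma:=\big(\E_{t\in\Gamma}\|tx\|^2\big)^{1/2}.$$
For the rest of the paper we fix $\eta:=1/200$.

\begin{lemma}[Trilinear inequality]\label{lem:tri}
Let $\Gamma\subset\F_p\setminus\{0\}$ be nonempty, and let $X,Y\subset\F_p$ have at least four elements each. If $\E_{x\in X,\,y\in Y}\|xy\|_\Gamma^2\le\eta^2$, then
$$|\Gamma||X||Y|\le288\,p.$$
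\end{lemma}

The proof selects a ratio of differences with few representations. This device is familiar from the sum-product arguments of Glibichuk and Konyagin \cite{GK} and Bourgain \cite{Bo}. Directions determined by Cartesian products are studied in \cite{DSW}.

\begin{proof}
Recall that $\cos2\pi z\ge1-20\|z\|^2$. Hence $|\E_{t\in\Gamma}e_p(tz)|\ge4/5$ on the dual set $\Gamma^*:=\{z:\|z\|_\Gamma\le1/10\}$. By Parseval's identity,
\begin{equation}\label{eq:dual}
|\Gamma^*|\le2p/|\Gamma|.
\end{equation}
Similarly, some $t\in\Gamma$ has $|\E_{x,y}e_p(txy)|\ge4/5$. As $t\ne0$, Cauchy--Schwarz and Parseval bound this average by $(p/|X||Y|)^{1/2}$. So $|X||Y|\le2p$.

By Markov's inequality there is $X_0\subset X$ of size $\lfloor|X|/2\rfloor\ge|X|/3$ such that $\E_{y\in Y}\|xy\|_\Gamma^2\le2\eta^2$ for every $x\in X_0$. Choose $Y_0\subset Y$ in the same way. The grid $X_0\times Y_0$ has $m$ points, where $4\le m\le p/2$, and is not contained in a line. By Theorem \ref{thm:dir} it determines at least $(m-1)/2\ge m/3$ finite nonzero slopes. One of these is determined by at most $3m$ ordered pairs of points. Write it as $v/u$, with $u\in X_0-X_0$ and $v\in Y_0-Y_0$.

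Consider the map $F(x,y)=vx-uy$ on the grid. At most $4m$ ordered pairs of points, including the diagonal pairs, have equal images. The triangle inequality gives $\E_{x\in X}\|vx\|_\Gamma^2\le8\eta^2$, so the average over $X_0$ is at most $24\eta^2$. The same holds for $uy$. Therefore
$$\E_{x\in X_0,\,y\in Y_0}\|F(x,y)\|_\Gamma^2\le96\eta^2<1/200.$$
Thus $F$ sends at least $m/2$ points into $\Gamma^*$. By Cauchy--Schwarz,
$$|\Gamma^*|\ge\frac{(m/2)^2}{4m}\ge\frac{|X||Y|}{144}.$$
Together with \eqref{eq:dual}, this proves the lemma.
\end{proof}

The statistic $M$ enters through the next lemma.

\begin{lemma}\label{lem:ball}
Let $N$ be a seminorm, let $s,\lambda>0$, and let $a\in\F_p^n$ be nonconstant with $\sum_iN(a_i)^2\le\lambda$. If
$$L:=\frac s2\sqrt{M(a)/\lambda}\ge D(a),$$
then $|B_N(s)|\ge\min\{p,L\}$.
\end{lemma}

\begin{proof}
List the distinct entries as $y_0,\dots,y_D$ in nondecreasing order of $N$. If $N(y_i)>si/2L$ for all $i\ge1$, then the rearrangement inequality gives $\sum_iN(a_i)^2>(s/2L)^2M(a)=\lambda$, which is false. So $N(y_i)\le si/2L$ for some $1\le i\le D$. Put $k=\lceil L/i\rceil\le2L/i$. Then $k\{y_0,\dots,y_i\}\subset B_N(s)$. By the Cauchy--Davenport theorem this sumset has at least $\min\{p,ki+1\}$ elements.
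\end{proof}

\section{Discrepancy in prime fields: proof of Theorem \ref{thm:disc}}\label{sec:disc}

It is enough to treat $\F_p$. In characteristic zero, Theorem \ref{thm:map} maps $a,b$ into $\F_p^n$ for arbitrarily large $p$ while preserving multiplicities. This does not decrease $\rho$, and we let $p\to\infty$.

Define
$$\psi(t):=\E_{i,j,k,l}\|t(a_i-a_j)(b_k-b_l)\|^2,\qquad \Gamma_\ell:=\{t\ne0:n\psi(t)\le\ell\}.$$
Fourier inversion and Lemma \ref{lem:cf} give
\begin{equation}\label{eq:fourier}
\Delta(a,b)\le\frac1p\sum_{t\ne0}e^{-n\psi(t)/6}=\frac16\int_0^\infty\frac{|\Gamma_\ell|}p\,e^{-\ell/6}\,d\ell .
\end{equation}

\emph{Level sets.} Put $\ell_*:=\big(\eta\kappa/(64D(a)D(b))\big)^2$. We claim that
\begin{equation}\label{eq:level}
|\Gamma_\ell|\ll p\sqrt\ell/\kappa\qquad\text{for }0<\ell\le\ell_*.
\end{equation}
Suppose that $\Gamma=\Gamma_\ell$ is nonempty. Average the inequality $\psi(t)\le\ell/n$ over $t\in\Gamma$, and fix the best pair $j,l$. After translating the vectors so that $a_j=b_l=0$, we have
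\begin{equation}\label{eq:center}
\E_{i,k}\|a_ib_k\|_\Gamma^2\le\ell/n .
\end{equation}

\emph{Two dual sets.} Let $s=\eta\sqrt{M(a)/n}\,/(8D(a))$. Define in turn
$$N_1(y)^2=\E_i\|a_iy\|_\Gamma^2,\qquad Y=B_{N_1}(s),\qquad N_2(x)^2=\E_{y\in Y}\|xy\|_\Gamma^2,\qquad X=B_{N_2}(\eta).$$
Then $\sum_kN_1(b_k)^2\le\ell$ and $\sum_iN_2(a_i)^2=n\,\E_{y\in Y}N_1(y)^2\le ns^2$. Lemma \ref{lem:ball} gives $|Y|\ge\min\{p,L_1\}$ and $|X|\ge\min\{p,L_2\}$, where
$$L_1=\frac{\eta\kappa}{16D(a)\sqrt\ell}\ge4D(b),\qquad L_2=4D(a).$$
In particular $|X|,|Y|\ge2$. By the definition of $X$, we have $\E_{x\in X,y\in Y}\|xy\|_\Gamma^2\le\eta^2$.

Since $\E_{z\in\F_p}\|z\|^2\ge1/16$, this last average would be at least $1/32$ if $X$ or $Y$ were the whole field. Hence $|Y|\ge L_1\ge4$ and $|X|\ge L_2\ge4$. Lemma \ref{lem:tri} now gives $|\Gamma|\le288p/(L_1L_2)$, which is \eqref{eq:level}.

Integrating \eqref{eq:level}, we find
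\begin{equation}\label{eq:major}
\frac1p\sum_{t\in\Gamma_{\ell_*}}e^{-n\psi(t)/6}\ll\frac1\kappa.
\end{equation}
The other frequencies contribute at most $e^{-\ell_*/6}$ to \eqref{eq:fourier}. This proves (i).

\emph{The case of simple $a$.} We may assume that $n$ is large. Write $M=M(b)$. Since $M(a)\asymp n^3$ and $M\ge D(b)^3/3$, we have $\kappa\asymp n\sqrt M$ and $\ell_*\gg M^{1/3}$. So (ii) follows from (i) when $M\ge\log^4n$.

Suppose that $M<\log^4n$. Translate $b$ so that its most frequent value is zero, and call its nonzero entries $b_1,\dots,b_m$. Then $m\le M$. The sum has the law of $S=\sum_{k\le m}b_ka_{I_k}$, where the indices $I_k$ are drawn without replacement. Exposing $I_m$ last shows that all atoms of $S$ are $O(1/n)$. As $p\ge n$, this settles the case $m\le2$.

For $m\ge3$, let $S'$ be the same sum with independent indices. Exposing a third index last, we see that $\P(I_k=I_{k'},\,S'=x)\le n^{-2}$ for $k\ne k'$. Hence
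$$|\P(S=x)-\P(S'=x)|\ll m^2/n^2\ll1/\kappa.$$
Put $f(t)=|\E_ie_p(ta_i)|$ and $q(t)=\E_{i,j}\|t(a_i-a_j)\|^2\le1/4$. From $\cos2\pi z\le1-8\|z\|^2$ we get $f\le e^{-4q}$. The triangle inequality gives $n\psi(t)\le4\sum_kq(tb_k)$. Therefore
$$\Big|\P(S'=x)-\frac1p\Big|\le\frac1p\sum_{t\ne0}\prod_{k\le m}f(tb_k)\le\frac{e^2}p\sum_{t\ne0}f(tb_1)f(tb_2)e^{-n\psi(t)}.$$
By \eqref{eq:major}, the set $\Gamma_{\ell_*}$ contributes $O(1/\kappa)$. Since $p^{-1}\sum_tf(t)^2=1/n$, Cauchy--Schwarz bounds the rest by $O(e^{-\ell_*}/n)=O(1/\kappa)$. This proves (ii). \hfill$\qed$

\section{Inverse results: proof of Theorems \ref{thm:critical} and \ref{thm:poly}}

Both proofs begin with the following lemma.

\begin{lemma}\label{lem:inv}
Let $n\ge4$ and $a,b\in\F_p^n$, with $b$ simple and $\Delta:=\Delta(a,b)>0$. There are $\ell\ge1$, an index $j$, and a seminorm $N$ vanishing only at $0$, such that
$$|\Gamma_\ell|\ge\tfrac13\Delta e^{\ell/12}p,\qquad \sum_iN(a_i-a_j)^2\le\ell,\qquad |B_N(\eta)|\le\max\Big\{3,\ O\Big(\frac{e^{-\ell/12}}{n\Delta}\Big)\Big\}.$$
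\end{lemma}

\begin{proof}
By \eqref{eq:fourier}, some $\ell>0$ has $|\Gamma_\ell|\ge\frac12\Delta e^{\ell/12}p$. Replacing $\ell$ by $\max\{\ell,1\}$ gives the first inequality. Choose $j,l$ as in \eqref{eq:center}, and put $N(x)^2=\E_k\|x(b_k-b_l)\|_{\Gamma_\ell}^2$. This gives the second inequality. The third follows from Lemma \ref{lem:tri} with $X=B_N(\eta)$ and $Y=\{b_k-b_l:k\in[n]\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}
Use Theorem \ref{thm:map} to pass to $\F_p$ with $p\ge2n^C$. We require that $b$ remain simple, and that the map be injective on the set of sums of at most $n$ differences $a_i-a_j$. The images have discrepancy at least $\rho/2$. Apply Lemma \ref{lem:inv}. Since $|\Gamma_\ell|\le p$, we have $\ell\ll_C\log n$.

Let $X\subset\K$ consist of those $a_i-a_j$ whose images have seminorm at most $\sqrt{\ell/n'}$. Then $0\in X$, and $a_j+X$ contains all but at most $n'$ entries of $a$. If $X=\{0\}$ we are done. Otherwise put $k=\lfloor\eta\sqrt{n'/\ell}\rfloor\ge n^{\eps/3}$. The set $kX$ maps injectively into $B_N(\eta)$, so
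$$3<|kX|\ll e^{-\ell/12}/(n\rho).$$
By Theorem \ref{thm:long}, $X$ lies in a proper GAP of rank $r=O_{C,\eps}(1)$ and size
$$O_{C,\eps}\Big(\ell^{r/2}e^{-\ell/12}\frac{\rho^{-1}}{n(n')^{r/2}}\Big).$$
Finally, $\ell^{r/2}e^{-\ell/12}=O_r(1)$. \hfill$\qed$

\subsection{Proof of Theorem \ref{thm:critical}}
Implied constants in this proof may depend on $\eps$. A simple vector $a$ is equivalent to a simple vector $a'$ exactly when
$$(a_i-a_1)(a'_2-a'_1)-(a_2-a_1)(a'_i-a'_1)=0\quad\text{for all }i.$$
Only finitely many integer vectors $a'$ obey the bound in the theorem. In characteristic zero we may thus choose a map from Theorem \ref{thm:map} that preserves simplicity and kills none of the nonzero expressions of this form, for either $a$ or $b$. So it suffices to treat $\F_p$ with $p\ge n^4$. There $\Delta(a,b)\ge\frac\eps2n^{-5/2}$.

\emph{All but boundedly many entries.} Apply Lemma \ref{lem:inv} and translate so that $a_j=0$. As before $\ell\ll\log n$, whereas $\ell_*\asymp n$. So \eqref{eq:level} applies and gives $e^{\ell/12}\ll\sqrt\ell$. Hence $\ell\ll1$. Lemmas \ref{lem:inv} and \ref{lem:ball} yield
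$$|B_N(\eta)|\ll n^{3/2},\qquad |B_N(s)|\gg sn^{3/2}\quad(n^{-1/4}\le s\le\eta).$$
If $|B_N(2s)|>2.2|B_N(s)|$ for each of $s=\eta/2,\dots,\eta/2^h$ in this range, then these bounds force $1.1^h\ll1$. So there is $s$ with $1\ll s\le\eta/2$ such that $X=B_N(s)$ satisfies $|2X|\le2.2|X|$.

Theorem \ref{thm:Fr} places $X$ in a progression of length $O(n^{3/2})$, and this progression contains $0$. After dilating $a$, and $N$ with it, we may assume that $X\subset[-L,L]$ with $L\ll n^{3/2}$.

Regard a nonzero $x\in X$ as an integer in $[-L,L]$, and put $k=\lfloor s/N(x)\rfloor$. The residues $x,2x,\dots,kx$ all lie in $X$. Since $p>3L$, induction on the multiple shows that $k|x|\le L$. Hence $|x|\le2LN(x)/s$. It follows that the entries of $a$ in $X$ are integers whose squares sum to $O(n^3)$. The set $I$ of the remaining indices has size at most $\ell/s^2\ll1$. We normalize $b$ in the same way, with exceptional set $J$.

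\emph{A tail estimate.} Let $S'$ be the permutation sum of two simple integer vectors of length between $n/2$ and $n$, with squared norms $O(n^3)$. Then
\begin{equation}\label{eq:tail}
\P(S'=y)\ll n^{-5/2}\min\Big\{1,\frac{n^5}{(y-\E S')^2}\Big\}.
\end{equation}
To see this, split the indices into two halves and write $S'=S_1+S_2$. Each part has variance $O(n^5)$, by \eqref{eq:var} applied to a vector padded with zeros. If $S'=y$, one part deviates from its mean by at least $|y-\E S'|/2$. Given the permutation on that half, the other part has atoms $O(n^{-5/2})$ by Theorem \ref{thm:disc}. Chebyshev's inequality gives \eqref{eq:tail}.

\emph{The exceptional entries.} Let $x$ be a most likely value of $S=S(a,b)$, and fix $i\in I$. By Theorem \ref{thm:disc}, $\P(S=x,\ \tau(i)\in J)\ll n^{-7/2}$. We can therefore fix $\tau$ on $I\setminus\{i\}$ and $\tau^{-1}$ on $J$ so that $\tau(i)\notin J$ and $S=x$ has conditional probability $\gg n^{-5/2}$.

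Now $k=\tau(i)$ is uniform on the $n-O(1)$ unused indices. Given $k$, we have
$$S\equiv x_0+a_ib_k+S^{(k)}\pmod p,$$
where $x_0$ is fixed and $S^{(k)}$ is an integer sum to which \eqref{eq:tail} applies. Since $|S^{(k)}|\ll n^3$, its possible values are distinct modulo $p$. By \eqref{eq:var}, its mean varies with $k$ by $O(n\cdot n^{3/2})$.

By \eqref{eq:tail}, there are thus $\gg n$ values of $k$ for which $x-x_0-a_ib_k$ is congruent to an integer in one fixed interval of length $O(n^{5/2})$. Among them, $\gg n$ have $|b_k|\ll n$. As these $b_k$ are distinct integers, their differences include some $q$ with $1\le q\ll1$ and some $w\asymp n$. Hence
$$qa_i\equiv u,\qquad wa_i\equiv v\pmod p$$
for integers $u,v=O(n^{5/2})$. The integer $wu-qv$ is $O(n^{7/2})$ and divisible by $p$, so it is zero. Therefore $u=O(n^{3/2})$.

The same argument applies to each $b_j$ with $j\in J$. Multiplying each vector by the product of its boundedly many denominators $q$ finishes the proof. \hfill$\qed$

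\section{The extremal problem: proof of Theorem \ref{thm:exact}}

In this section all objects depend on $n$, which tends to infinity along some sequence. Implied constants may depend on the sequence. Vectors are real and have length $n-o(n)$. A statement proved for arbitrary sequences holds uniformly over a family whenever every selection from the family meets its hypotheses. We use this without further comment. Put
$$\sigma_n:=n^{5/2}/12.$$

\subsection{A local limit theorem}
Call $a$ \emph{spread} if any two of its entries differ by at least $1$ and $|a|^2=O(n^3)$. Then at least two thirds of its entries are $O(n)$, and a proportion $\gg1$ of the pairs have $|a_i-a_j|\asymp n$. Also $\sum_i(a_i-\bar a)^2\ge(1-o(1))n^3/12$. For spread $a,b$ we therefore have
$$(1-o(1))\sigma_n^2\le\Var S(a,b)\ll\sigma_n^2.$$
Applying Lemma \ref{lem:cf} and keeping only the pairs with differences $\asymp n$, we also get
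\begin{equation}\label{eq:gauss}
|\E\,e(\theta S(a,b))|\le\exp(-cn^5\theta^2)\qquad(|\theta|\le\delta n^{-2}).
\end{equation}
Here $c,\delta>0$ depend only on the constants in the bounds for $|a|^2$ and $|b|^2$.

Call a spread integer vector \emph{regular} if for each fixed $q\ge2$,
$$\limsup_{n\to\infty}\ \max_r\frac1n\#\{i:a_i\equiv r\ (\mathrm{mod}\ q)\}<1.$$
Deleting $o(n)$ entries preserves regularity.

\begin{lemma}\label{lem:llt}
Let $a,b$ be regular and let $S=S(a,b)$ have mean $\mu$ and variance $\sigma^2$.
\begin{enumerate}[(i)]
\item For each fixed $\delta>0$ there is $c>0$ such that, for large $n$, $|\E\,e(\theta S)|\le e^{-cn}$ whenever $\delta n^{-2}\le|\theta|\le1/2$.
\item If $S$ is asymptotically normal, then uniformly in $x\in\Z$,
$$\sqrt{2\pi}\,\sigma\,\P(S=x)=\exp\big(-(x-\mu)^2/2\sigma^2\big)+o(1).$$
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:one}
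\E_{i,j}\|\theta(a_i-a_j)\|^2=o(1)\quad\Longrightarrow\quad\|\theta\|=o(1/n).
\end{equation}
Under the hypothesis, there are $j$ and $\gamma=o(1)$ such that $n-o(n)$ entries satisfy $\|\theta(a_i-a_j)\|\le\gamma$. For a suitable constant $R$, at least $n/2$ of them lie in $[-Rn,Rn]$. Let $X$ be the set of these. Two elements of $X$ differ by at most $5R$. So $\theta=r/q+\theta'$, with $r/q$ in lowest terms, $q\le5R$ and $|\theta'|\le2\gamma$.

Some class modulo $q$ contains $\gg n$ elements $x$ of $X$. For these, $\theta'x$ is within $\gamma$ of a fixed point of $\R/\Z$. If $\theta'\ne0$, the number of integers in $[-Rn,Rn]$ with that property is at most
$$(2Rn|\theta'|+2)(2\gamma/|\theta'|+1)=o(n)+4\gamma/|\theta'|.$$
Hence $\theta'=o(1/n)$. It follows that $\E_{i,j}\|r(a_i-a_j)/q\|^2=o(1)$, and regularity forces $q=1$. This proves \eqref{eq:one}.

Now suppose that $|\theta|\le1/2$ and $\E_{i,j,k,l}\|\theta(a_i-a_j)(b_k-b_l)\|^2\to0$ along a subsequence. By Markov's inequality and \eqref{eq:one}, we have $\|\theta(b_k-b_l)\|=o(1/n)$ uniformly over all but $o(n^2)$ pairs $(k,l)$. Applying \eqref{eq:one} to $b$ gives $\theta=o(1/n)$. Choose one of these pairs with $|b_k-b_l|\asymp n$. Then $|\theta(b_k-b_l)|=\|\theta(b_k-b_l)\|=o(1/n)$, so $\theta=o(n^{-2})$. The average is therefore bounded below in the range of (i), and Lemma \ref{lem:cf} gives (i).

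For (ii), write $\P(S=x)=\int_{-1/2}^{1/2}\E\,e(\theta(S-x))\,d\theta$. Discard the range in (i), substitute $\theta=t/\sigma$, and apply dominated convergence using \eqref{eq:gauss}.
\end{proof}

The vector $(1,\dots,n)$ is regular. So Theorem \ref{thm:clt} and Lemma \ref{lem:llt} give
$$\rho_n=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma_n},$$
as claimed. Under the hypothesis on $\K$, every pair of progressions has $\rho=\rho_n$.

Suppose now that Theorem \ref{thm:exact} fails. Then for infinitely many $n$ there are simple $a,b$, not both progressions, with $\rho(a,b)\ge\rho_n$. By Theorem \ref{thm:critical} we may take them to be integer vectors with $|a|^2,|b|^2\ll n^3$. Since $|S(a,b)|\ll n^3=o(n^4)$, we may work in $\Q$ instead of $\K$.

\subsection{Reduction to small perturbations}

\begin{claim}\label{cl:near}
After passing to a subsequence and to equivalent vectors, $a$ and $b$ are regular, and both $|a|^2$ and $|b|^2$ equal $(1+o(1))n^3/12$.
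\end{claim}

\begin{proof}
Pass to a subsequence on which, for every $q$, the largest proportion of entries of $a$ in one class modulo $q$ converges. If the limit is $1$ then $|a|^2\gg q^2n^3$, so there is a largest such $q$. Replace each $a_i$ by $(a_i-r)/q$, where $r\in[0,q)$ represents the dominant class. Now all denominators are bounded and $n-o(n)$ entries are integers. By the maximality of $q$, the integer entries form a regular vector.

Let $I$ be the set of indices for which $a_i\notin\Z$ or $|a_i|>n^{1.1}$. Then $|I|=o(n)$. Translate $a$ by an integer of size $O(n)$ so that $\sum_{i\notin I}a_i=O(n)$. Treat $b$ in the same way, obtaining a set $J$.

Expose $\tau$ on $I$ and $\tau^{-1}$ on $J$. Write $S(a,b)=T+S'$, where $T$ is the exposed part. Thus $T=\sum_ic_{i\tau(i)}$, where $c_{ik}=a_ib_k$ if $i\in I$ or $k\in J$, and $c_{ik}=0$ otherwise. Conditionally, $S'=S(a',b')$ for regular subvectors $a',b'$ with entries $O(n^{1.1})$. Let $\mu'$ and $\sigma'$ be its conditional mean and standard deviation.

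Let $x$ be a most likely value of $S(a,b)$. By Theorem \ref{thm:clt} and Lemma \ref{lem:llt}, the conditional probability of $S(a,b)=x$, divided by $\rho_n$, is
$$1_{\{x-T\in\Z\}}\,\frac{\sigma_n}{\sigma'}\exp\Big(-\frac{(x-T-\mu')^2}{2\sigma'^2}\Big)+o(1).$$
This is always at most $1+o(1)$, and its expectation is at least $1$. So with probability $1-o(1)$,
\begin{equation}\label{eq:three}
x-T\in\Z,\qquad x-T-\mu'=o(n^{5/2}),\qquad\sigma'=(1+o(1))\sigma_n.
\end{equation}
The sum of the entries of $a'$ is $\sum_{i\notin I}a_i1_{\{\tau(i)\notin J\}}$. By \eqref{eq:var} it has mean $O(n)$ and variance $o(n^3)$. The same holds for $b'$. Hence, in probability, both sums are $o(n^{3/2})$ and $\mu'=o(n^2)$.

It now follows from \eqref{eq:three} that $|\E\,e(\theta T)|\to1$ for $\theta=1$, and also for $\theta=\delta'n^{-5/2}$ with any fixed $\delta'>0$. Apply Lemma \ref{lem:cf} to the array $(\theta c_{ik})$, keeping the terms with $i\in I$, $j\notin I$ and $k,l\notin J$. For both choices of $\theta$ we get
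$$\sum_{i\in I}\E_{k,l\notin J}\|\theta a_i(b_k-b_l)\|^2=o(1).$$

Take $\theta=1$. A single nonintegral $a_i$ would contribute $\gg1$, because its denominator is bounded and $(b_k)_{k\notin J}$ is regular. So $a$ is an integer vector for large $n$, and it is regular. Next take $\theta=\delta'n^{-5/2}$ with $\delta'$ small, and use the pairs with $|b_k-b_l|\asymp n$. Since $a_i=O(n^{3/2})$, we obtain $\sum_{i\in I}a_i^2=o(n^3)$. The same conclusions hold for $b$.

Finally, the centered sums of squares of $a'$ and $b'$ are each at least $(1-o(1))n^3/12$. By the last part of \eqref{eq:three}, both are $(1+o(1))n^3/12$ in probability. The bound on the sum of the entries of $a'$ shows that the same is true of $|a'|^2$. The entries $a_i$ with $i\notin I$ and $\tau(i)\in J$ have expected sum of squares $o(n^3)$. Thus $|a|^2=(1+o(1))n^3/12$, and likewise for $b$.
\end{proof}

\subsection{Comparison with progressions}
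Sort $a$ and $b$ increasingly, and write
$$w_i=i-\frac{n+1}2,\qquad a_i-\bar a=w_i+g_i,\qquad b_i-\bar b=w_i+h_i.$$
The vectors $g,h$ have mean zero, and their consecutive differences are nonnegative integers. They are not both zero. Summation by parts gives
\begin{equation}\label{eq:gain}
2\langle g,w\rangle=\sum_{r=1}^{n-1}(g_{r+1}-g_r)\,r(n-r),
\end{equation}
which is at least $n-1$ unless $g=0$. By Claim \ref{cl:near}, $|g|^2\le|w+g|^2-|w|^2=o(n^3)$. Likewise $|h|^2=o(n^3)$.

Let $V_0=\Var S(w,w)$ and $V_1=\Var S(a,b)$. By \eqref{eq:var} and \eqref{eq:gain},
\begin{equation}\label{eq:gap}
V_1-V_0\ge|w|^2\gg n^3.
\end{equation}

By \eqref{eq:var} and bilinearity, changing each of two spread vectors by $o(n^{3/2})$ in norm changes their permutation sum by a variable of variance $o(n^5)$. So $S(a,b)$ is asymptotically normal, and $V_1=(1+o(1))\sigma_n^2$. Let $x$ be a most likely value and put $z=x-\E S(a,b)$. Lemma \ref{lem:llt}(ii) gives $z=o(\sigma_n)$.

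Fix $\delta$ so that \eqref{eq:gauss} holds for all spread vectors of squared norm at most $n^3$. Define the real-valued function
$$\Phi(u,v;y):=\int_{|\theta|\le\delta n^{-2}}\E\,e\big(\theta(S(u,v)-y)\big)\,d\theta .$$
By Lemma \ref{lem:llt}(i),
\begin{equation}\label{eq:end1}
\rho(a,b)=\Phi(w+g,w+h;z)+O(e^{-cn}).
\end{equation}
The same lemma gives $\Phi(w,w;y)\le\rho_n+O(e^{-cn})$ for all $y$ in a translate of $\Z$. The function $\Phi(w,w;\cdot)$ is positive somewhere and tends to zero at infinity, so it attains a maximum on $\R$. By \eqref{eq:gauss}, its second derivative is $O(n^{-15/2})$. Comparing the maximum with the nearest point of that translate, we obtain
\begin{equation}\label{eq:end0}
\Phi(w,w;z)\le\rho_n+O(n^{-15/2}).
\end{equation}

\begin{claim}\label{cl:flow}
We have
$$\Phi(w+g,w+h;z)=\Phi(w,w;z)-(1+o(1))\frac{V_1-V_0}{2\sqrt{2\pi}\,\sigma_n^3}.$$
\end{claim}

The point is that the error is small relative to $V_1-V_0$. The variable $S^*$ in the proof is a variant of the zero-bias construction for permutation sums \cite{Go}.

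\begin{proof}
We move one vector at a time. By symmetry it is enough to consider $u=w+sg$ for $0\le s\le1$, with $g\ne0$ and with $v\in\{w,w+h\}$ fixed. These vectors are increasing and spread. Write $S=S(u,v)$ and $V(s)=\Var S$.

\emph{The derivative.} Since $g$ has mean zero,
$$\frac d{ds}\E\,e(\theta S)=\frac{2\pi\sqrt{-1}\,\theta}n\sum_{i<j}(g_i-g_j)\,\E\big[(v_{\tau(i)}-v_{\tau(j)})e(\theta S)\big].$$
Condition on $\{\tau(i),\tau(j)\}=\{k,l\}$, where $k<l$. Let $S_{ijkl}$ be the permutation sum of the remaining entries. Let $U_{ijkl}$ be independent of it and uniform on the interval with endpoints $u_iv_k+u_jv_l$ and $u_iv_l+u_jv_k$. Then
$$e(\theta(u_iv_k+u_jv_l))-e(\theta(u_iv_l+u_jv_k))=2\pi\sqrt{-1}\,\theta\,(u_i-u_j)(v_k-v_l)\,\E\,e(\theta U_{ijkl}).$$
Consequently
$$\frac d{ds}\E\,e(\theta S)=-4\pi^2\theta^2\sum_{i<j,\ k<l}\frac{(g_i-g_j)(u_i-u_j)(v_k-v_l)^2}{n^2(n-1)}\ \E\,e\big(\theta(S_{ijkl}+U_{ijkl})\big).$$
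The weights are nonnegative, because $g$ and $u$ are both nondecreasing. Their sum is $\langle g,u\rangle|v|^2/(n-1)=V'(s)/2>0$. Choose $(i,j,k,l)$ with probability proportional to its weight, and put $S^*=S_{ijkl}+U_{ijkl}$. We obtain
\begin{equation}\label{eq:flow}
\frac d{ds}\Phi(u,v;z)=-2\pi^2V'(s)\int_{|\theta|\le\delta n^{-2}}\theta^2\,\E\,e(\theta(S^*-z))\,d\theta .
\end{equation}

\emph{The law of $S^*$.} All entries of $u$ and $v$ are $o(n^{3/2})$, so
$$\E S_{ijkl}=\frac{(u_i+u_j)(v_k+v_l)}{n-2}=o(n^2).$$
The vectors defining $S_{ijkl}$ are within $o(n^{3/2})$ of subvectors of $w$ of length $n-2$. By Theorem \ref{thm:clt}, $S_{ijkl}/\sigma_n$ therefore tends to the standard normal law, uniformly in $s$ and in the indices.

A given index $m$ belongs to the random pair $\{k,l\}$ with probability $v_m^2/|v|^2+1/n$. If $|v_m|>n$, then $|v_m|\le2|h_m|$. So there are $o(n)$ such indices, and their squares $v_m^2$ sum to $o(n^3)$. Hence $|v_k|,|v_l|\le n$ with probability $1-o(1)$. On that event $|U_{ijkl}|\le2n\max_i|u_i|=o(\sigma_n)$. It follows that $S^*/\sigma_n$ also tends to the standard normal law, uniformly in $s$.

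Each $S_{ijkl}$ satisfies \eqref{eq:gauss}, and hence so does $S^*$. As $z=o(\sigma_n)$, dominated convergence in \eqref{eq:flow} gives
$$\frac d{ds}\Phi(u,v;z)=-(1+o(1))\frac{V'(s)}{2\sqrt{2\pi}\,\sigma_n^3}$$
uniformly in $s$. The variance is nondecreasing along both parts of the path from $(w,w)$ to $(w+g,w+h)$. Integrating along this path proves the claim.
\end{proof}

Combining Claim \ref{cl:flow} with \eqref{eq:gap}, \eqref{eq:end1} and \eqref{eq:end0}, we find
$$\rho(a,b)\le\rho_n-c'n^{-9/2}+O(n^{-15/2})$$
for some $c'>0$. For large $n$ this contradicts $\rho(a,b)\ge\rho_n$. The proof of Theorem \ref{thm:exact} is complete. \hfill$\qed$

\section{Proof of the corollaries}

\begin{proof}(of Corollary \ref{cor:mix})
The bound in (i) follows from Theorem \ref{thm:disc}(ii). For optimality take $a=b=(1,\dots,n)$. Reduction modulo $p$ can only merge atoms, so $\rho(a,b)\ge\rho_n\gg n^{-5/2}$. Hence $p\,\Delta(a,b)\to\infty$ if $n=o(p^{2/5})$.

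For (ii), apply Theorem \ref{thm:disc}(ii) to the vector $b$ with $m$ ones and $n-m$ zeros, for which $M(b)=m$.
\end{proof}

\begin{proof}(of Corollary \ref{cor:rank})
We may assume that $n$ is large and $\rho\ge n^{-2-r/2}$. Apply Theorem \ref{thm:poly} with $n'=\eps n$. The resulting GAP contains at least $(1-\eps)n$ distinct entries of $a$, so its rank is at least $r$. Thus $n\ll_{r,\eps}\rho^{-1}n^{-1-r/2}$, which is the stated bound.

For optimality let $n=L^r$, and let both vectors list the numbers $\sum_{j=0}^{r-1}x_j2^{j/r}$ with integers $0\le x_j<L$. An affine $\Q$-subspace of dimension less than $r$ contains at most $n/L$ of them. The sum $S(a,b)$ has $r$ integer coordinates in the basis $(2^{j/r})_{j<r}$. By \eqref{eq:var}, each has standard deviation $O_r(L^2\sqrt n)$. Chebyshev's inequality then gives $\rho(a,b)\gg_r(L^2\sqrt n)^{-r}=n^{-2-r/2}$.
\end{proof}

\end{document}
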